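# Near-Optimal Aggregation of Subset Posteriors for Well-Specified Low-Rank Models on General Parameter Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

How many draws from each of $k$ subset posteriors are needed to recover a full data posterior that is far from Gaussian? We answer this question, up to a logarithmic factor, when the subset log-likelihoods lie in, or uniformly very near, a known linear space of dimension $D$. The draws are assumed exact and independent, and the error is averaged over data generated from the prior and the model. Under first-moment conditions, a rule that uses one vector of Monte Carlo sums per machine reaches total variation error $\varepsilon$ with $\tilde O(kD/\varepsilon^2)$ draws per machine. The parameter space and $k$ are arbitrary. In the worst case, order $kD/\varepsilon^2$ draws are necessary, even if the likelihoods may be raised to adaptively chosen nonnegative powers. With the power used by Double Parallel Monte Carlo, a model with three parameter values already requires exponentially many draws in $k$. The upper bound concerns the number of draws; we do not claim that the rule can always be evaluated in polynomial time.

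**Keywords:** Embarrassingly Parallel; Discrete Parameter Space; Minimax Rate; Rao–Blackwellization; Subset Posterior Aggregation

## 1 Introduction

Embarrassingly parallel MCMC splits a large dataset among $k$ machines, simulates a posterior on each, and asks a master to combine the draws. Its attraction is that the samplers can be treated as black boxes. MCMC is most needed when the posterior is multimodal, non-identified or discrete, and these are the cases in which the combination step is least understood.

Existing methods fall into three groups. The first averages or translates the subset posteriors (Scott *et al.*, 2016; Srivastava *et al.*, 2015; Li *et al.*, 2017), and its accuracy for the full posterior rests on approximate normality. Double Parallel Monte Carlo (Xue and Liang, 2019) belongs to this group. It raises each subset likelihood to the power $k$, following Minsker *et al.* (2014), and recenters the draws. It is justified under Laplace regularity when $k=o(n^{1/2})$, where $n$ is the total sample size, and its authors ask for an extension to general discrete parameter spaces. The second group multiplies density estimates (Neiswanger *et al.*, 2014; Wang and Dunson, 2013; Wang *et al.*, 2015). It does not need normality, but its guarantees deteriorate rapidly with the dimension and with $k$. Bardenet *et al.* (2017) observe that the bound for kernel estimates is exponential in $k$, and identify efficient combination as the main difficulty of the approach. De Souza *et al.* (2022) show how local errors can ruin a product. For discrete spaces, da Silva *et al.* (2024) control a product in terms of uniform relative errors of its factors. The third group, the Fusion methods (Chan *et al.*, 2023; Pagani *et al.*, 2026), can be made arbitrarily accurate, but evaluates derivatives of the subset log-posteriors during the combination.

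In this paper, we give a rule whose cost in draws is nearly linear in $k$ and in the rank $D$ of the log-likelihood, and which needs no smoothness, identifiability or posterior concentration. It rests on two facts. First, under a correctly specified Bayesian model, the mean squared Hellinger errors of *unbiased* estimates of the subset posteriors at most add up when the estimates are multiplied. Second, under first-moment conditions, any exponential family has a nearly unbiased density estimator with squared Hellinger error $\tilde O(D/N)$ from $N$ draws. Here $\tilde O$ hides logarithmic factors. We then prove that the resulting rate is optimal up to the logarithm, and that low rank cannot be replaced by the requirement that the subset posteriors be easy to learn. To our knowledge, these are the first matching bounds in $k$ and $D$ on general parameter spaces.

Several ingredients are classical. Unbiased estimation of a distribution by conditioning on a sufficient statistic goes back to Kolmogorov (1950). Our entropy argument is of the type used by Csiszár (1984) for conditional limit theorems. The fact that the true parameter behaves as a posterior draw underlies simulation-based checking (Cook *et al.*, 2006). Polynomial approximation of log-likelihoods was used by Huggins *et al.* (2017), who compute the coefficients directly from the data.

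Section 2 describes the rule and bounds its error. Section 3 gives the lower bounds, and Section 4 treats examples. Section 5 discusses the scope of the results. The proofs are collected in the appendix.

## 2 Unbiased Subset Posterior Aggregation

Let $g$ be a prior probability measure on $\Theta$. All spaces are standard Borel and all functions are measurable. The data $X$ consist of subsets $X_{[1]},\dots,X_{[k]}$ with likelihoods $f_j(X_{[j]}\mid\theta)$. Put

$$L_j(\theta)=\frac{f_j(X_{[j]}\mid\theta)}{\int f_j(X_{[j]}\mid\theta')\,g(d\theta')},\qquad \pi_j=L_j\,g,\qquad \pi\propto\Big(\prod_{j=1}^kL_j\Big)g.$$

Thus $\pi$ is the full data posterior, and the subposterior $\pi_j$ is the ordinary posterior given subset $j$. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and use the following conditions.

**A1** The true parameter $\theta^*$ has law $g$. Given $\theta^*$, the subsets are independent with densities $f_j(\cdot\mid\theta^*)$.

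**A2** Given $X$, the machines independently produce $N\ge2$ independent draws $\theta^{(j)}_1,\dots,\theta^{(j)}_N$ from their respective subposteriors $\pi_j$.

**A3** There are a known map $T:\Theta\to\mathbb R^D$, a known constant $B\ge1$, and functions $c_j,\eta_j$ such that, for all $j$ and $x$,

$$\sup_{\theta}\big|\log f_j(x\mid\theta)-c_j(x)-\eta_j(x)^\top T(\theta)\big|\le N^{-2}. \tag{1}$$

Moreover, $\int|T_l|\,dg\le B$ for each coordinate $l$, and $E\|\eta_j(X_{[j]})\|_1\le B$ for each $j$.

The subsets may differ in size and in distribution. The rule below uses $g$, $T$ and $B$, but not $f_j$ or $\eta_j$.

Round the features coordinatewise to $t(\theta)=\lfloor BN^3\,T(\theta)\rfloor\in\mathbb Z^D$. Let $w_i(s)$ be the probability that $t(\theta_1)+\dots+t(\theta_i)=s$ when $\theta_1,\dots,\theta_i$ are independent draws from the *prior*. The algorithm has three steps.

1. (Subset simulation) Machine $j$ sends the vector $S_j=\sum_{i=1}^N t(\theta_i^{(j)})$.

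2. (Conditioning) The master forms
$$r_j(\theta)=\frac{w_{N-1}(S_j-t(\theta))}{w_N(S_j)}. \tag{2}$$
The measure $r_jg$ is the law of one of $N$ prior draws, given that their rounded features sum to $S_j$.

3. (Aggregation) The master returns
$$\hat\pi\propto\Big(\prod_{j=1}^k r_j\Big)g, \tag{3}$$
with $\hat\pi=g$ if the product integrates to zero.

Recentering uses the Monte Carlo averages of $\theta$ to locate the full posterior. Rule (3) uses the Monte Carlo averages of $T$ to recover its whole shape. Let $\bar\pi=E(\hat\pi\mid X)$. This is the law, given the data, of a single point drawn from $\hat\pi$.

### Theorem 1

*Under A1–A3, for every $k\ge1$,*

$$E\,\mathrm{TV}(\hat\pi,\pi)^2\le 21\,\frac{kD\log(2BN)}{N}, \tag{4}$$

$$E\,\mathrm{TV}(\bar\pi,\pi)\le 21\,\frac{kD\log(2BN)}{N}. \tag{5}$$

By (4), $\tilde O(kD/\varepsilon^2)$ draws per machine recover the entire posterior to accuracy $\varepsilon$. By (5), $\tilde O(kD/\varepsilon)$ draws suffice for one posterior sample. Neither bound involves the overlap of the subposteriors, their number of modes, or a condition number.

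If the conditional law of all the draws is within total variation $\zeta$ of that in A2, each bound increases by at most $\zeta$. The proof also covers a fixed dataset, without A1. Suppose that (1) holds, $\|\eta_j(X_{[j]})\|_1\le B$, and $\int|T_l|\,d\pi_j\le B$ for all $j,l$. Then (4) and (5) hold given $X$, with $k$ replaced by $\sum_j\operatorname{ess\,sup}d\pi/d\pi_j$. These ratios can be exponentially large in the dimension. Averaging under A1 removes them.

On a countable space, taking $t$ to be the vector of indicators of the points turns $r_jg$ into the empirical distribution $\hat p_j$ of the draws. No condition on the likelihood is then needed.

### Corollary 1

*Let $\Theta$ be countable, and let $\hat\pi(\theta)\propto g(\theta)^{1-k}\prod_j\hat p_j(\theta)$ on the support of $g$, with the same convention as in (3). Under A1 and A2, $E\,\mathrm{TV}(\hat\pi,\pi)^2\le\epsilon_N$ and $E\,\mathrm{TV}(\bar\pi,\pi)\le3\epsilon_N$, where*

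$$\epsilon_N=\sum_{j=1}^kE\sum_{\theta}\min\{N^{-1},2\pi_j(\theta)\}\le \frac{k|\Theta|}{N}.$$

For structured spaces, Theorem 1 replaces $|\Theta|$ by $D$, which can be exponentially smaller.

## 3 Limits of Subset Posterior Aggregation

In this section, we first bound the error of every method based on ordinary or powered subposteriors. We then examine the linearity in A3.

### 3.1 Powered subposteriors

For $\beta\ge0$, let $\pi_{j,\beta}\propto f_j(X_{[j]}\mid\cdot)^\beta g$. Double Parallel Monte Carlo with equal subsets uses $\beta=k$.

A *procedure with budget $N$* requests $kN$ draws in total. For each request it chooses $j$ and $\beta$, using earlier draws and private randomness, and receives a fresh draw from $\pi_{j,\beta}$. It may know the model and use unlimited computation, but it has no other access to the data.

The lower bound can be built on any sufficiently balanced system of features. Let $(\Theta_0,g_0)$ be a probability space, and let $\phi:\Theta_0\to\mathbb R^d$ satisfy

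$$\int\phi\,dg_0=0,\qquad\int\phi\phi^\top dg_0=I_d,\qquad\sup_\theta\|\phi(\theta)\|_2^2\le Kd. \tag{6}$$

Put $\Lambda=\sup_\theta\|\phi(\theta)\|_1$. Adjoin one point $o$, and set $\Theta=\Theta_0\cup\{o\}$ and $g=\frac23g_0+\frac13\delta_o$.

### Theorem 2

*Assume (6). There is $c_K>0$, depending only on $K$, with the following property. For all $k\ge1$ and $N\ge2$, each statement below holds for some model satisfying A1 and A3 with $D=B=d+2$ and zero error in (1). In that model, $T$ consists of $\phi$ and two further functions.*

*(i) Every estimate $\hat\pi$ based on the draws in A2 satisfies*
$$E\,\mathrm{TV}(\hat\pi,\pi)\ge c_K\min\big\{1,\sqrt{kd/N}\big\}.$$

*(ii) The output $\hat\pi$ of every procedure with budget $N$ satisfies*
$$E\,\mathrm{TV}(\hat\pi,\pi)\ge c_K\min\big\{1,\sqrt{kd/\max(N,\Lambda^2)}\big\}.$$

For example, let $g_0$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$ and $\phi_l(i,z)=z\sqrt d\,1\{i=l\}$. Then $K=1$ and $\Lambda^2=d$, so (ii) gives the same bound as (i). Hence (4) is minimax optimal up to the logarithm, whatever powers are used. Together with Corollary 1, this also shows that the minimax error on spaces of $M\ge3$ points is of order exactly $\min\{1,\sqrt{kM/N}\}$.

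The factor $k$ remains even if only one sample is wanted.

### Theorem 3

*There are absolute constants $c_0,c_1>0$ with the following property. For every $k$, there is a model satisfying A1, with three parameter values and the uniform prior, such that the following holds. Suppose a procedure with budget $N$ outputs one point, whose law $\bar\pi$ given the data satisfies $E\,\mathrm{TV}(\bar\pi,\pi)<c_0$. Then $N\ge c_1k$. If the procedure uses only the power $\beta=k$, then*

$$N\ge c_1e^{0.4k}/k.$$

Thus no replacement of the recentering step makes the subposteriors of Xue and Liang (2019) efficient on all discrete spaces. Further, if a subset draw costs $1/k$ of a full data draw, no choice of powers produces one sample in this model with more than a constant speed-up.

### 3.2 The role of linearity

One might expect that it is enough for the subposteriors to lie in a small class, linear or not. This is true if the master knows the complete sampling model, which in regression includes the covariates or their distribution. It fails otherwise.

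### Theorem 4

*Assume A1 and A2.*

*(i) Let $\mathcal Q$ be a finite set of probability measures such that every possible subposterior satisfies $\min_{Q\in\mathcal Q}\mathrm{KL}(\pi_j\|Q)\le\delta$. Then the conditional law $\pi^\dagger$ of $\theta^*$ given all the draws satisfies*
$$E\,\mathrm{KL}(\pi\|\pi^\dagger)\le k\big(N^{-1}\log|\mathcal Q|+\delta\big).$$

*(ii) For every prime $q\ge3$, there is a family of models with $k=2$ and a common prior, whose subposteriors all lie in one set of at most $2q^4$ distributions, with the following property. Every rule that is not told the model has, for some model in the family,*
$$E\,\mathrm{TV}(\hat\pi,\pi)\ge\frac12-\frac{N+1}{q-1}.$$

For this family, $O(\log q)$ draws give any fixed accuracy when the model is known, while order $q$ are needed when it is not. Theorem 1 shows that low rank makes this knowledge unnecessary.

## 4 Examples

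### 4.1 Variable selection

Consider Gaussian linear regression with $n$ observations, $p$ bounded predictors, coefficients $b$ and error variance $\sigma^2$. Allow any prior on the $2^p$ submodels and their parameters for which the mean of $\|b\|^2+\sigma^2+(1+\|b\|^2)/\sigma^2$ is bounded by a polynomial in $n$ and $p$. The features

$$b_lb_{l'}/\sigma^2\ \ (l\le l'),\qquad b_l/\sigma^2,\qquad1/\sigma^2,\qquad\log\sigma$$

satisfy A3 with zero error, $D=O(p^2)$ and polynomial $B$. Under A1 and A2, therefore, $\tilde O(kp^2/\varepsilon^2)$ draws per machine recover the joint posterior of the submodel and its parameters. There is no condition on collinearity or signal strength, and a subset may have fewer observations than predictors.

### 4.2 Smooth models without identifiability

### Corollary 2

*Let $\Theta=[-1,1]^p$ carry any prior, and let the $n$ observations be independent given $\theta$. Assume A1 and A2, with any $k\le n$.*

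*(i) Suppose the log-likelihood of each observation extends holomorphically to a fixed complex neighborhood of $\Theta$, with a fixed bound on its modulus. Then, for suitable $T$ and $B$, the left sides of (4) and (5) are at most $Ck\log^{p+1}(nN)/N$.*

*(ii) Suppose instead that its derivatives of orders $0,\dots,\alpha$, with $\alpha\ge1$, are continuous and have a fixed bound. Then, for suitable $T$ and $B$, they are at most $Ck(nN^2)^{p/\alpha}\log(nN)/N$. Given the prior masses of the level sets of $t$, their masses under $\hat\pi$ can be computed in $(nN)^{C}$ arithmetic operations.*

*The constant $C$ depends only on $p$ and the stated smoothness parameters.*

Part (i) covers latent class models with item probabilities bounded away from 0 and 1. Part (ii) covers, for every $\alpha$, logistic regression with Gaussian random intercepts, bounded covariates and clusters of bounded size, where each cluster is one observation. For such fixed-dimensional models on a cube, it gives a polynomial-time rule that reaches any fixed accuracy with $O(kn^{\gamma})$ draws per machine, for any fixed $\gamma>0$. The marginal likelihood is never evaluated.

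## 5 Discussion

For correctly specified low-rank models, the worst-case cost of combining $k$ subposteriors from their draws is linear in $k$, up to a logarithm. This gives a two-sided answer to the question of Xue and Liang (2019). Aggregation extends to discrete spaces if ordinary subposteriors are used, while the power $k$ and the $k$-fold speed-up do not extend in general.

The results concern methods that see only draws. A machine that can compute $\eta_j$, as in Section 4.1, can simply send it, and our lower bounds do not apply to such messages. The guarantee under A1 is an average over the prior and is not uniform in $\theta^*$. It remains open whether the logarithm in (4) is necessary, and when the same rate can be attained in time polynomial in $D$.

## Appendix A

### A product inequality

**Lemma 1.** *Fix the data. Let $R_1,\dots,R_k$ be independent random probability densities with respect to $g$, with $ER_j(\theta)=L_j(\theta)$ for $g$-almost every $\theta$. Let $\pi^\circ\propto(\prod_jR_j)g$, with the convention of (3). Where $L_j>0$, put*

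$$e_j(\theta)=E\Big(\sqrt{R_j(\theta)/L_j(\theta)}-1\Big)^2,\qquad\text{and let}\qquad\mathcal E=\sum_j\int e_j\,d\pi.$$

*Then $E\,\mathrm{TV}(\pi^\circ,\pi)^2\le\mathcal E$ and $\mathrm{TV}(E\pi^\circ,\pi)\le3\mathcal E$.*

*If A1 holds and the law of $R_j$ depends on the data only through $X_{[j]}$, then, averaging also over the data,*

$$E\,\mathcal E=\sum_jE\int\big(\sqrt{R_j}-\sqrt{L_j}\big)^2dg. \tag{7}$$

*Proof.* By unbiasedness, $R_j$ vanishes almost everywhere on $\{L_j=0\}$. Define

$$W=\prod_jR_j/L_j,\qquad\bar W=\int W\,d\pi,\qquad h^2=\int(\sqrt W-1)^2d\pi.$$

Then $\bar W\pi^\circ=W\pi$. Independence gives $EW=1$ and $E\sqrt W=\prod_j(1-e_j/2)$, where each factor lies in $[0,1]$. Hence

$$Eh^2=2\int\Big\{1-\prod_j(1-e_j/2)\Big\}d\pi\le\mathcal E.$$

If $\bar W>0$, the Hellinger affinity of $\pi^\circ$ and $\pi$ is $\mathcal A=\int\sqrt{W/\bar W}\,d\pi$, and

$$\mathrm{TV}(\pi^\circ,\pi)^2\le1-\mathcal A^2=\min_{c\in\mathbb R}\int(1-c\sqrt W)^2d\pi\le h^2.$$

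If $\bar W=0$, then $h=1$ and the same bound holds. This proves the first claim.

For any set $A$, the variable $\bar W\{\pi^\circ(A)-\pi(A)\}=\int_AW\,d\pi-\bar W\pi(A)$ has mean zero. The triangle inequality in $L^2(\pi)$ gives $|\bar W^{1/2}-1|\le h$. Therefore

$$|E\pi^\circ(A)-\pi(A)|=\big|E(1-\bar W)\{\pi^\circ(A)-\pi(A)\}\big|\le E\big[h(2+h)\min(1,h)\big]\le3Eh^2.$$

Finally, $e_j$ depends on the data only through $X_{[j]}$. Under A1, conditioning on $X$ and on $X_{[j]}$, respectively, gives

$$E\int e_j\,d\pi=E\,e_j(\theta^*)=E\int e_j\,d\pi_j.$$

Summing over $j$ yields (7). ∎

### Proof of Theorem 1

We analyze an exactly unbiased version of (2) and then compare it with (2). Write $\epsilon=kD\log(2BN)/N$.

*Step 1: an unbiased estimate.* Define $w_{j,i}$ in the same way as $w_i$, with $\pi_j$ in place of $g$, and put

$$R_j(\theta)=L_j(\theta)\,\frac{w_{j,N-1}(S_j-t(\theta))}{w_{j,N}(S_j)}.$$

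Then $R_jg$ is the conditional law of $\theta^{(j)}_1$ given $(S_j,X_{[j]})$. Consequently $E(R_j\mid X)=L_j$ almost everywhere, and Lemma 1 applies.

*Step 2: its error.* Let $H$ denote entropy and $I$ mutual information. The squared Hellinger distance is at most the Kullback–Leibler divergence, so

$$E\int(\sqrt{R_j}-\sqrt{L_j})^2dg\le E\,\mathrm{KL}(R_jg\,\|\,\pi_j)=I(\theta_1^{(j)};S_j\mid X_{[j]}).$$

The draws are conditionally independent, and $S_j$ is a discrete symmetric function of them. Hence

$$N\,I(\theta_1^{(j)};S_j\mid X_{[j]})\le I(\theta_1^{(j)},\dots,\theta_N^{(j)};S_j\mid X_{[j]})\le H(S_j).$$

Under A1, each draw has marginal law $g$. Each coordinate of $S_j$ therefore has mean absolute value at most $N(B^2N^3+1)\le2B^2N^4$.

An integer variable with mean absolute value at most $\mu$ has entropy at most $1+\log(1+2\mu)$. This follows by comparison with the distribution proportional to $e^{-|z|/\mu}$, whose normalizing constant is at most $1+2\mu$. Thus

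$$H(S_j)\le D\log(5eB^2N^4)\le4D\log(2BN),$$

and (7) gives $E\,\mathcal E\le4\epsilon$.

*Step 3: comparison with (2).* By Markov's inequality, with probability at least $1-k/N$ we have $\|\eta_j(X_{[j]})\|_1\le BN$ for all $j$. On this event, rounding adds at most $N^{-2}$ to the error in (1). So there are data-dependent $c'_j,\eta'_j$ with

$$|\log L_j(\theta)-c_j'-\eta_j'^\top t(\theta)|\le2N^{-2}\quad\text{for all }\theta.$$

Integrating over the event $t(\theta_1)+\dots+t(\theta_i)=s$ shows that $w_{j,i}(s)$ is within a factor $e^{2i/N^2}$ of $e^{ic'_j+\eta_j'^\top s}w_i(s)$. The terms in $c_j'$ and $\eta_j'$ cancel in $R_j$, leaving

$$e^{-4/N}r_j\le R_j\le e^{4/N}r_j.$$

On this event $\hat\pi\ge e^{-8k/N}\pi^\circ$, and so $\mathrm{TV}(\hat\pi,\pi^\circ)\le8k/N$. Altogether, since $N\ge2$,

$$E\,\mathrm{TV}(\hat\pi,\pi^\circ)\le9k/N\le6.5\,\epsilon.$$

Lemma 1 now bounds the left side of (4) by $2(4\epsilon)+2(6.5\epsilon)=21\epsilon$, and that of (5) by $12\epsilon+6.5\epsilon$.

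For the fixed-data statement following the theorem, replace (7) by

$$\int e_j\,d\pi\le\Big(\operatorname{ess\,sup}\frac{d\pi}{d\pi_j}\Big)\int e_j\,d\pi_j.$$

Steps 2 and 3 then apply conditionally on $X$, and each supremum is at least one. ∎

### Proof of Corollary 1

Apply Lemma 1 with $R_j=\hat p_j/g$. For each $\theta$ with $\pi_j(\theta)>0$,

$$\Big(\sqrt{\hat p_j(\theta)}-\sqrt{\pi_j(\theta)}\Big)^2\le\min\Big\{\frac{(\hat p_j(\theta)-\pi_j(\theta))^2}{\pi_j(\theta)},\ \hat p_j(\theta)+\pi_j(\theta)\Big\}.$$

The two terms have conditional means at most $1/N$ and $2\pi_j(\theta)$. Points with $\pi_j(\theta)=0$ contribute nothing. ∎

### Proof of Theorem 2

*The model.* Fix $a\in(0,1]$ such that $\tau=Kkda^2\le1$, and set $\phi(o)=0$. Subset $j$ consists of $U_j\in\{0,1\}$ and $Z_j\in\{\pm1\}^d$. Let $P(U_j=1\mid\theta)$ be $1/3$ on $\Theta_0$ and $2/3$ at $o$. Given $(\theta,U_j)$, the coordinates of $Z_j$ are independent, with

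$$P(Z_{jl}=z\mid\theta,U_j)=\tfrac12\{1+zU_j\tanh(a\phi_l(\theta))\}.$$

Up to a term free of $\theta$, the log-likelihood is

$$(2U_j-1)(\log2)\,1\{\theta=o\}+aU_jZ_j^\top\phi(\theta)-U_j\sum_l\log\cosh(a\phi_l(\theta)).$$

So A3 holds as claimed. Every subset that carries information within $\Theta_0$ also favors $o$, which will prevent large powers from amplifying that information.

Let $Y$ be the record of the procedure, including its private randomness. Let $Q$ be the law under which the $U_j$ are Bernoulli$(1/3)$, the $Z_j$ are uniform, all are independent, and $Y$ is generated from the data as usual. Write $\mathbb E$ for expectation under $Q$ together with an independent $\theta\sim g_0$. Put $\mathcal I=I_Q(Z;Y\mid U)$.

*Step 1: information in the draws.* If $U_j=0$, a draw from machine $j$ does not depend on $Z$. If $U_j=1$, then

$$\pi_{j,\beta}\propto\omega v^\beta g_0+\delta_o,\qquad\omega=2^{1-\beta},\qquad v=\prod_l\{1+Z_{jl}\tanh(a\phi_l)\}.$$

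Compare this with $\nu_\beta\propto\omega g_0+\delta_o$, which does not depend on $Z$. Let $F$ equal $v^\beta$ on $\Theta_0$ and $1$ at $o$. Its mean under $\nu_\beta$ is at least $1/(1+\omega)$. Bounding KL by the $\chi^2$ divergence gives

$$\mathrm{KL}(\pi_{j,\beta}\|\nu_\beta)\le\frac{\mathrm{Var}_{\nu_\beta}F}{(\int F\,d\nu_\beta)^2}\le\omega(1+\omega)\int(v^\beta-1)^2dg_0. \tag{8}$$

By the chain rule, $\mathcal I$ is at most the expected sum of these divergences over the requests.

For $\beta=1$, the average of (8) over uniform $Z_j$ is at most $2(e^{Kda^2}-1)\le4Kda^2$. In case (i), therefore,

$$\mathcal I\le4KkNda^2. \tag{9}$$

For general $\beta$, suppose $a\Lambda\le1/10$. Since $0\le\log\cosh x\le x^2/2$, for every $Z_j$ we have $|\log v|\le1/8$ and

$$\int(\log v)^2dg_0\le2a^2d+\tfrac12a^4\Lambda^2d\le3a^2d.$$

Also $|v^\beta-1|\le\beta e^{\beta/8}|\log v|$ and $\omega(1+\omega)\le6\cdot2^{-\beta}$. Hence (8) is at most

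$$18\beta^2e^{-0.4\beta}da^2\le61\,da^2. \tag{10}$$

This bound is uniform in $Z$, so it also applies to adaptive requests. In case (ii), $\mathcal I\le61kNda^2$.

*Step 2: what remains unknown.* Define

$$V=a\sum_jU_jZ_j^\top\phi(\theta),\qquad\hat V=\mathbb E(V\mid U,Y,\theta).$$

Given $(U,\theta)$, $V$ is a Rademacher sum of variance at most $\tau$. Thus $\mathbb EV^4\le3\tau^2$, and by (6), $\mathbb EV^2=kda^2/3$.

The likelihood of $Y$ is a product of factors, each involving the data of only one machine. So $Z_1,\dots,Z_k$ remain independent under $Q$ given $(U,Y)$. This is the usual product property of communication protocols; see, for example, Braverman *et al.* (2016). With $m_{jl}=\mathbb E(Z_{jl}\mid U,Y)$, it follows from (6) that

$$\mathbb E(V-\hat V)^2=a^2\,\mathbb E\sum_{j,l}U_j(1-m_{jl}^2).$$

Pinsker's inequality and the independence of the $Z_{jl}$ give

$$\sum_{j,l}\mathbb Em_{jl}^2\le2\sum_{j,l}I_Q(Z_{jl};Y\mid U)\le2\mathcal I.$$

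Consequently,

$$\mathbb E\hat V^2=\mathbb EV^2-\mathbb E(V-\hat V)^2\le2a^2\mathcal I. \tag{11}$$

*Step 3: linearizing the posterior.* Relative to $Q$, the likelihood at $\theta\in\Theta_0$ is

$$\mathcal L(\theta)=\prod_{j,l}\{1+U_jZ_{jl}\tanh(a\phi_l(\theta))\}.$$

At $o$ it is $\rho=2^{2\sum_jU_j-k}$. Orthogonality of products of distinct signs, together with $|x-\tanh x|\le|x|^3/3$, gives

$$\mathbb E|\mathcal L-1-V|\le(e^\tau-1-\tau)^{1/2}+\tau^{3/2}/3\le2\tau.$$

Put $\mathcal L_0=\int\mathcal L\,dg_0$. Since $\int V\,dg_0=0$, we also have $\mathbb E|\mathcal L_0-1|\le2\tau$.

The marginal density of the data relative to $Q$ is $(2\mathcal L_0+\rho)/3$. On $\Theta_0$, the posterior has density $\mathcal L/(\mathcal L_0+\rho/2)$ with respect to $g_0$. For any random probability measure $\mu$ on $\Theta$, let $\psi$ be the density of its absolutely continuous part with respect to $g_0$, and let $\psi'=(1+\rho/2)\psi-1$. Using $\int\psi\,dg_0\le1$, we obtain

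$$E\,\mathrm{TV}(\mu,\pi)\ge\tfrac13\mathbb E\big|\mathcal L-(\mathcal L_0+\rho/2)\psi\big|\ge\tfrac13\big(\mathbb E|V-\psi'|-4\tau\big). \tag{12}$$

The expectation on the left is under A1.

*Step 4: conclusion.* Take $a^2=c/\max\{N,kd\}$ in case (i) and $a^2=c/\max\{N,kd,\Lambda^2\}$ in case (ii). For $c$ small enough in terms of $K$, the restrictions on $a$ hold, and Step 1 gives $\mathcal I\le kd/12$. By (11),

$$\mathbb E(V-\hat V)^2\ge kda^2/6=\tau/(6K).$$

Moreover, $\mathbb E(V-\hat V)^4\le48\tau^2$. Hölder's inequality yields

$$\mathbb E|V-\hat V|\ge\frac{\{\mathbb E(V-\hat V)^2\}^{3/2}}{\{\mathbb E(V-\hat V)^4\}^{1/2}}\ge\frac{\sqrt\tau}{102K^{3/2}}.$$

For $\mu=\hat\pi$, the variable $\psi'$ is a function of $(U,Y,\theta)$. Jensen's inequality gives $\mathbb E|\hat V-\psi'|\le\mathbb E|V-\psi'|$, and so $\mathbb E|V-\psi'|\ge\frac12\mathbb E|V-\hat V|$. Since $\tau\le Kc$, decreasing $c$ makes the right side of (12) at least $\sqrt\tau/(1224K^{3/2})$. Substituting the value of $\tau$ proves both claims. ∎

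### Proof of Theorem 3

Use the preceding model with $g_0$ uniform on $\{\pm1\}$ and $\phi(\theta)=\theta$. Then $d=K=\Lambda=1$, and $g$ is uniform on three points. Set $\tau=1512^{-4}$ and $a^2=\tau/k$.

By (10), $\mathcal I\le61N\tau$ in general, and $\mathcal I\le18k^2e^{-0.4k}N\tau$ if all powers equal $k$. For a small absolute $c_1$, violation of the relevant bound on $N$ therefore implies $\mathcal I\le k\tau/2592$. By (11), $\mathbb E|\hat V|\le\tau/36$. We show that this forces $E\,\mathrm{TV}(\bar\pi,\pi)\ge\tau$.

Let $\hat\theta$ be the output. In (12) with $\mu=\bar\pi$, we have $\psi'=\mathbb E(\psi_Y'\mid U,Z,\theta)$, where

$$\psi_Y'=(2+\rho)1\{\hat\theta=\theta\}-1.$$

On the event $A=\{\rho\le2\}$, both $|\psi'_Y|$ and $|\psi'|$ are at most 3. Hence

$$\mathbb E(1_AV\psi')=\mathbb E(1_AV\psi_Y')=\mathbb E(1_A\hat V\psi_Y')\le\tau/12.$$

On the other hand,

$$\mathbb E(1_AV^2)=a^2\,\mathbb E\Big(1_A\sum_jU_j\Big)=\frac\tau3\,P\Big\{\mathrm{Bin}\big(k-1,\tfrac13\big)\le\frac{k-1}2\Big\}\ge\frac\tau6.$$

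Put $G=1_A(V-\psi')$, so that $\|G\|_4\le5$, with norms taken under $\mathbb E$. By Hölder's inequality,

$$\tau/12\le\mathbb E(VG)\le\|V\|_4\|G\|_1^{2/3}\|G\|_4^{1/3}\le3\sqrt\tau\,\|G\|_1^{2/3}.$$

Thus $\mathbb E|V-\psi'|\ge\tau^{3/4}/216=7\tau$, and (12) gives $E\,\mathrm{TV}(\bar\pi,\pi)\ge\tau$. Take $c_0=\tau$. ∎

### Proof of Theorem 4

(i) Let $Y_j$ be the draws of machine $j$, and $Y=(Y_1,\dots,Y_k)$. Let $O_j$ consist of the draws of the other machines and the subsets with index below $j$. Given $\theta^*$, $O_j$ is independent of $(X_{[j]},Y_j)$. The chain rule gives

$$E\,\mathrm{KL}(\pi\|\pi^\dagger)=I(\theta^*;X\mid Y)=\sum_jI(\theta^*;X_{[j]}\mid Y_j,O_j),$$

$$I(\theta^*;X_{[j]}\mid Y_j,O_j)\le I(\theta^*,O_j;X_{[j]}\mid Y_j)=I(\theta^*;X_{[j]}\mid Y_j).$$

Given $X_{[j]}$, $\theta^*$ is an $(N+1)$st independent draw from $\pi_j$. For a conditionally i.i.d. sequence, the information that each new term adds about the conditioning variable is nonincreasing. Hence

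$$I(\theta^*;X_{[j]}\mid Y_j)\le I(X_{[j]};Y_j)/N.$$

As in Yang and Barron (1999), comparison with the uniform mixture of the measures $Q^{\otimes N}$, $Q\in\mathcal Q$, gives $I(X_{[j]};Y_j)\le\log|\mathcal Q|+N\delta$.

(ii) Let $g$ be uniform on the plane $\mathbb F_q^2$. The models are indexed by a point $u$ of the plane. If $\theta$ and $u$ have the same first coordinate, each subset reveals $\theta$. Otherwise, each subset independently reveals a uniform choice among the $q$ polynomials of degree at most two whose graph contains $\theta$ and $u$.

A subposterior is then either a point mass or the uniform law on a graph with $u$ removed. Across all models there are at most $q^2+q^4$ such distributions.

Choose $u$ uniformly at random. Let $A$ be the event that $\theta^*$ and $u$ have different first coordinates, the two polynomials differ, and no draw equals $\theta^*$. Then

$$P(A)\ge1-\frac2q-\frac{2N}{q-1}.$$

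On $A$, the two graphs meet exactly in $\{\theta^*,u\}$, and so $\pi=\delta_{\theta^*}$. Interchanging $\theta^*$ and $u$, while keeping the polynomials and the draws, maps $A$ to itself and preserves the probability of each outcome. Therefore

$$E\,1_A\hat\pi(\{\theta^*\})=E\,1_A\hat\pi(\{u\})\le P(A)/2.$$

The risk averaged over $u$ is thus at least $P(A)/2$, and some $u$ attains the claimed bound. ∎

### Proof of Corollary 2

(i) The neighborhood contains a product of closed Bernstein ellipses with some parameter $\varrho>1$. By Cauchy's estimate, the tensor Chebyshev coefficient of multi-index $\nu$ of a subset log-likelihood is at most $Cn\varrho^{-\|\nu\|_1}$ in modulus. Keep the terms with $\max_l\nu_l\le C'\log(nN)$. For $C'$ large enough, A3 holds with $D\le C\log^p(nN)$ and $B\le Cn$. Apply Theorem 1.

(ii) Partition $\Theta$ into cubes whose side is a sufficiently small constant times $(nN^2)^{-1/\alpha}$. As features, take the monomials of degree below $\alpha$, centered in a cube and multiplied by its indicator. Taylor's theorem gives A3 with $D\le C(nN^2)^{p/\alpha}$ and $B\le CnD$. Theorem 1 gives the error bound.

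For the computation, note that $S_j$ determines the number $N_A$ of draws in each cube $A$ and the sum of their rounded features. The measure $r_jg$ assigns mass $N_A/N$ to $A$. Within $A$, it is the law of one of $N_A$ independent draws from $g(\cdot\mid A)$, conditioned on that sum.

This sum has a bounded number of coordinates, each an integer of size at most $(nN)^C$. The conditional law can therefore be computed by at most $N$ convolutions on a lattice of polynomial size. Finally, $t$ has polynomially many level sets, and every $r_j$ is constant on each of them. ∎
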